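# Counting Conditions and Sharp Sampling Thresholds for Completability of Low Tensor-Train Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sampling patterns leave a generic tensor of given tensor-train (TT) rank with finitely many completions, or with only one. The counting criterion proposed for this problem by Ashraphijuo and Wang fails for some patterns. We prove that counting variables is nevertheless asymptotically correct, as the ranks grow, for every pattern whose samples overlap little and whose slices are not overfull. For such patterns a maximum-flow computation gives the dimension of the set of completions up to $o(D)$, where $D$ is the dimension of the TT manifold. We also give a deterministic condition that reduces unique completability to the rank-one case. For random sampling at fixed order and side length $n$, we determine the sharp threshold for both finite and unique completability, for all rank vectors with entries $o(n/\log n)$. It has order $D+n\log n$, whereas the earlier bound has order at least $n^2\log n$. For a range of growing ranks, exactly $D$ random entries give finite completability.

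## I. Introduction

Low-rank completion is usually studied through algorithms. Convex relaxations are available for matrices [1] and tensors [2]. For fixed TT rank, Riemannian optimization recovers an incoherent, well-conditioned tensor of order $d$ and side $n$ from about $n^{d/2}$ entries [3]. A more basic question is whether the observed positions determine the data at all. For generic matrices this question was investigated in [4], [5].

For the TT decomposition [6], [7], the question was raised by Ashraphijuo and Wang [8]. Their main theorem asserts that finite completability is equivalent to a counting condition on the pattern. From it they derive sufficient numbers of random samples of order $n^2\max\{\log n,r_{d-2}\}$. Section II-B shows that their condition is not sufficient, so we use none of their results.

The closest later work is that of Hamaguchi and Tanigawa [9], who show that $(1+o(1))n\log n$ random entries determine a generic tensor of fixed CP rank. They build on the rigidity threshold for random graphs [10]. Also in graph rigidity, Peled [11] shows that counting gives the asymptotic rank of sparse random graphs and high-girth regular graphs in fixed dimension. Krivelevich, Lew and Michaeli [12] treat pseudorandom graphs up to constant factors. These results do not cover the TT model, for which we consider three problems.

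**Problem (i):** Determine from the pattern how many sampled entries are algebraically independent.

Theorem 1 answers this up to a factor $1-o(1)$ for patterns with small overlaps, with no randomness or expansion assumption. We degenerate the tangent space of the TT manifold to a sum of local pieces. We then remove parameters gradually and show that a single dependency generates many. This step combines shared stress kernels [13] with a version of the rank bounds for design matrices [14], [15].

**Problem (ii):** Find a deterministic condition for unique completability.

Theorem 4 describes all completions when finite completability survives the deletion of any one slice. It is a TT counterpart of the vertex-redundancy theorems for frameworks [16] and matrices [17].

**Problem (iii):** Find the number of random samples needed for finite and unique completability.

Theorems 2 and 5 determine this number up to a factor $1+o(1)$. Theorem 3 determines it exactly for finite completability in a range of ranks. Our passage from a dense closure to the whole tensor follows the scheme of [10].

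Section II fixes notation. Sections III and IV treat finite completability, and Section V treats uniqueness. Section VI compares the bounds, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Let $d\ge3$ and $E=[n_1]\times\dots\times[n_d]$. A tensor is a function on $E$. A *slice of mode $i$* is a set $\{x:x_i=a\}$, and a *box* is a product $S_1\times\dots\times S_d\subseteq E$. Logarithms are natural unless a base is shown.

Fix ranks $1\le r_i\le\min\{n_i,n_{i+1}\}$ for $1\le i<d$, and put $r_0=r_d=1$ and $w_i=r_{i-1}r_i$. The $i$-th unfolding of a tensor has rows indexed by $(x_1,\dots,x_i)$ and columns indexed by the other coordinates. Let $X$ be the set of complex tensors whose $i$-th unfolding has rank at most $r_i$ for every $i$. These are exactly the tensors
$$\mathcal U(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d),\tag{1}$$
where each $A_i(a)$ is an $r_{i-1}\times r_i$ matrix. The set $X$ is an irreducible cone defined over $\mathbb Q$, of dimension [6], [7]
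$$D=\sum_{i=1}^d n_iw_i-\sum_{i=1}^{d-1}r_i^2.\tag{2}$$

The sampled tensor $\mathcal U$ is *generic*: the entries of the matrices $A_i(a)$ are real and algebraically independent over $\mathbb Q$. This excludes only a set of parameters of measure zero.

A *pattern* is a set $\Omega\subseteq E$, and its elements are *samples*. A *completion* is a member of $X$ that agrees with $\mathcal U$ on $\Omega$. The pattern is *finitely completable* if there are finitely many completions, and *uniquely completable* if there is one. We write $m_i(\Omega)$ for the number of slices of mode $i$ that meet $\Omega$.

Let $\operatorname{rk}(\Omega)$ be the largest number of algebraically independent polynomials among (1) for $x\in\Omega$. This is a matroid rank function. The closure $\operatorname{cl}(\Omega)$ consists of the positions whose addition does not increase the rank.

### B. Problem Statement and A Motivating Example

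The samples in a set $\Omega'$ involve $\sum_iw_im_i(\Omega')$ variables. Hence algebraic independence of the samples in $\Omega$ requires
$$|\Omega'|\le\sum_{i=1}^dw_im_i(\Omega')\qquad\text{for all }\Omega'\subseteq\Omega.\tag{3}$$
We ask when a condition of this kind is also sufficient.

Consider a $2\times2\times2$ tensor of TT rank $(1,1)$ with
$$\Omega=\{(1,1,1),(2,2,1),(1,1,2),(2,2,2)\}.$$
In [8], one sample in each slice of mode 3 eliminates $A_3$, and forms a constraint together with each other sample in that slice. Here [8, Theorem 1] asks for two constraints such that any $t$ of them satisfy $(m_1-1)+(m_2-1)\ge t$. This holds, since each of the two constraints has $m_1=m_2=2$. However, replacing $A_1(2),A_2(2)$ by $\lambda A_1(2),\lambda^{-1}A_2(2)$ preserves all samples and changes $\mathcal U(2,1,1)$. So there are infinitely many completions.

Overlaps can also make counting wrong by a constant factor. Let $d=4$, with all sides $n$ and all ranks $r$. For each $a$, take $2r^2$ samples with $x_2=x_3=a$. These $2nr^2$ samples satisfy (3). They depend on $A_2,A_3$ only through the products $A_2(a)A_3(a)$, so their rank is at most $nr^2+2nr$.

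## III. Deterministic Conditions for Finite Completability

Section III-A replaces the tangent space by a simpler space. Section III-B proves an independence criterion for such spaces, and Section III-C applies it to sampling patterns.

### A. Geometry of TT Manifold

Let $T$ be the space of first-order variations $\dot{\mathcal U}$ of (1) at the generic point. We use three facts.

- **Fact 1:** By the Jacobian criterion, $\operatorname{rk}(\Omega)=\dim T|_\Omega$. The completions form a variety of dimension $D-\operatorname{rk}(\Omega)$. By the constant rank theorem, the real completions near $\mathcal U$ have the same dimension. Thus finite completability over either field means $\operatorname{rk}(\Omega)=D$.

- **Fact 2:** The *gauge variations* $\dot A_i(a)=A_i(a)G_i-G_{i-1}A_i(a)$, with $G_0=G_d=0$, give $\dot{\mathcal U}=0$. They form a space of dimension $\sum_{i=1}^{d-1}r_i^2$, because the matrices $A_i(a)$ stacked over $a$ have full column rank. By (2), no other variation gives $\dot{\mathcal U}=0$.

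- **Fact 3:** The gradient of $\mathcal U(x)$ with respect to $A_i(x_i)$ is $\kappa_i(x)=\ell\otimes\rho\in\mathbb R^{w_i}$, where $\ell$ and $\rho$ are the products to its left and right in (1). Suppose all sides equal $n$ and all ranks are at most $R$. Then a proper subspace contains $\kappa_i(x)$ for at most a fraction $2R/n$ of any slice of mode $i$.

To verify Fact 3, vary only $x_{i-1}$ and $x_{i+1}$. Any $r_{i-1}$ of the resulting vectors $\ell$ are independent, as are any $r_i$ of the vectors $\rho$. For a matrix $B\ne0$, fewer than $R$ values of $x_{i-1}$ therefore give $\ell B=0$. For each other value, fewer than $R$ values of $x_{i+1}$ give $\ell B\rho=0$.

**Lemma 1.** *For $1\le i<d$, let $P_i\subseteq\mathbb R^{n_i}$ and $Q_i\subseteq\mathbb R^{n_{i+1}}$ be spaces of dimension at most $r_i$ containing the constants. Let $V_i$ be the span of the functions*
$$f(x_{i-1})\,g(x_i)\,h(x_{i+1}),\qquad f\in P_{i-1},\ g\in\mathbb R^{n_i},\ h\in Q_i,$$
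*where $f$ is omitted for $i=1$ and $h$ for $i=d$. Put $V=V_1+\dots+V_d$. Then $\operatorname{rk}(\Omega)\ge\dim V|_\Omega$ for every $\Omega$. If $\dim P_i=\dim Q_i=r_i$ for all $i$, then $\dim V=D$.*

*Proof.* Choose row vectors $p_i(a)$ and column vectors $q_i(a)$ of length $r_i$, with first coordinate $1$, whose coordinate functions span $P_i$ and $Q_i$. Put $J_i=\operatorname{diag}(1,t,\dots,t)$ and $q_0=p_d=J_d=1$. Specialize (1) to
$$A_i(a)=q_{i-1}(a)p_i(a)J_i.$$
For $t\ne0$, the variation $\dot A_i(a)=J_{i-1}^{-1}B(a)$ gives
$$\dot{\mathcal U}(x)=p_{i-1}(x_{i-1})B(x_i)q_i(x_{i+1})\prod_{j\ne i-1,i}p_j(x_j)J_jq_j(x_{j+1}),$$
where $1\le j<d$ and missing boundary factors are $1$. The product tends to $1$ as $t\to0$. Hence $V$ is the image of a limit of Jacobians with rescaled columns. Neither specialization nor passage to a limit increases rank, which proves the first claim.

For the second claim, note that $\dim V_i=n_iw_i$. A function in $V_1+\dots+V_i$ does not depend on $x_{i+2}$, and lies in $Q_i$ as a function of $x_{i+1}$. Thus $(V_1+\dots+V_i)\cap V_{i+1}\subseteq P_i\otimes Q_i$, which gives $\dim V\ge D$. The first claim gives the reverse inequality. ∎

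### B. Constraint Systems

**Definition 1.** A *constraint system* on a finite set $\Omega$ consists of:

- for each $i$ in a finite index set $I$, a positive integer $k_i$ and two partitions of $\Omega$, into *rows* and *columns*, with $a_i(x)$ and $b_i(x)$ denoting the row and column of $x$;
- a subspace $Y'\subseteq\mathbb R^\Omega$ spanned by rational vectors;
- a division of the samples into *ordinary* and *exceptional* ones.

It is *$(\sigma,\Delta)$-sparse* if, for every $i$, we have $\sigma k_i\ge1$ and:

- (S1) an ordinary sample is alone in the intersection of its row and column;
- (S2) each column has at most $k_i/4$ exceptional samples;
- (S3) at most $\sigma k_i$ rows meet both of any two distinct columns;
- (S4) each row has at most $\Delta$ samples.

Choose algebraically independent reals $p_{is}(a)$ for $i\in I$, $s\le k_i$ and rows $a$. For a *level* $l=(l_i)$ with $0\le l_i\le k_i$, define
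$$Y_l=Y'+\Big\{x\mapsto\sum_{i\in I}\sum_{s\le l_i}p_{is}(a_i(x))\,\beta_{is}(b_i(x))\Big\},$$
where the $\beta_{is}$ are arbitrary real functions on columns.

A *stress* of $C\subseteq\Omega$ at level $l$ is a vector in $\mathbb R^C$ orthogonal to $Y_l|_C$. Let $\Sigma_l(C)$ be the space of stresses. Let $W_i=W_i(C,l)$ be the space of functions $\beta$ on the columns of index $i$ such that
$$\sum_{x\in C\cap a}\omega_x\,\beta(b_i(x))=0\quad\text{for every row }a\text{ of index }i\text{ and every }\omega\in\Sigma_l(C).\tag{4}$$

**Lemma 2.** *If $l'\le l$ coordinatewise, then*
$$\dim Y_l|_C-\dim Y_{l'}|_C\ \ge\ \sum_i(l_i-l_i')\operatorname{codim}W_i(C,l).$$

*Proof.* Let $M(p)$ be the matrix taking an element of $Y'$ and the functions $\beta_{is}$ to the corresponding element of $Y_l|_C$. Its rank is constant near the generic point $p$, so each kernel vector $v$ extends to a smooth family of kernel vectors. Differentiate $Mv=0$ with respect to $p_{is}(a)$ and multiply by a stress $\omega$. The resulting identity $\omega^\top(\partial M)v=0$ is (4) for the component $\beta_{is}$ of $v$. Thus $\beta_{is}\in W_i$.

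The functions $\beta_{is}$ with $l_i'<s\le l_i$ map onto $Y_l|_C/Y_{l'}|_C$. A tuple in the kernel of this map extends to a kernel vector of $M$. It therefore lies in $\bigoplus_iW_i^{\,l_i-l_i'}$, and the inequality follows. ∎

We use the following theorem of Kent and Tyler [18]; see also Forster [19].

**Lemma 3.** *Let $z_1,\dots,z_N\in\mathbb R^h$ be nonzero. Suppose every subspace of dimension $0<q<h$ contains fewer than $Nq/h$ of them. Then there is an invertible $G$ such that the vectors $u_j=Gz_j/\|Gz_j\|$ satisfy $\sum_ju_ju_j^\top=(N/h)\mathbf I$.*

For $\theta>0$, call a nonempty set $C$ *$\theta$-stressed* at level $l$ if
$$\dim\Sigma_l(C)|_Z\ge\theta|Z|\qquad\text{for all }Z\subseteq C\text{ with }|Z|\le\Delta.$$
Here $|_Z$ denotes coordinate projection. Taking singletons shows that such a set is the support of a stress. Let $N_i(C)$ count the columns of index $i$ that contain an ordinary sample of $C$.

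**Lemma 4.** *In a $(\sigma,\Delta)$-sparse system, let $C$ be $\theta$-stressed at a level $l$ with $l_i\ge k_i/2$. Then*
$$\operatorname{codim}W_i\ge\frac{N_i(C)}{1+4\sigma/\theta}.$$

*Proof.* Let $B$ be the set of columns counted by $N_i(C)$. Take $b\in B$, an ordinary $x\in C\cap b$, and a stress with $\omega_x\ne0$. Then
$$\sum_{y\in C\cap b}\omega_y\,p_{is}(a_i(y))=0\qquad(s\le l_i).$$
By (S1), this is a nontrivial relation among generic vectors in $\mathbb R^{l_i}$, so $|C\cap b|>l_i$. By (S2), each $b\in B$ contains at least $k_i/4$ ordinary samples of $C$.

For $B'\subseteq B$, let $W[B']$ consist of the members of $W_i$ supported in $B'$. Let $\delta$ be the maximum of $\dim W[B']/|B'|$ over nonempty $B'$. Then $\operatorname{codim}W_i\ge(1-\delta)|B|$, so we may assume $B\neq\emptyset$ and $\delta>0$.

Choose an inclusion-minimal maximizer $B'$ and put $h=\delta|B'|$. For $b\in B'$, let $z_b\in W[B']^*\cong\mathbb R^h$ be evaluation at $b$. For every nonempty proper $Z\subset B'$, minimality gives
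$$\dim\operatorname{span}\{z_b:b\in Z\}=h-\dim W[B'\setminus Z]>\delta|Z|.$$
Lemma 3 therefore supplies unit vectors $u_b$ with $\sum_bu_bu_b^\top=\delta^{-1}\mathbf I$. Taking squared Frobenius norms yields
$$\sum_{b\ne b'}\langle u_b,u_{b'}\rangle^2=|B'|(\delta^{-1}-1).\tag{5}$$

For a row $a$, let $B_a$ be the set of columns in $B'$ that meet $C\cap a$. Let $C_a$ be the set of ordinary samples of $C\cap a$ in those columns. By (4), each stress $\omega$ gives a linear relation among the $z_b$ with $b\in B_a$. By (S1), the coefficient at the column of $x\in C_a$ is $\omega_x$. By (S4), the space of relations thus has dimension at least $\theta|C_a|$.

Consequently the Gram matrix of $(u_b)_{b\in B_a}$, minus the identity, has eigenvalue $-1$ with at least that multiplicity. Hence
$$\sum_{b\ne b'\in B_a}\langle u_b,u_{b'}\rangle^2\ge\theta|C_a|.$$
Summing over rows and using (S3) and (5), we obtain
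$$\sigma k_i|B'|(\delta^{-1}-1)\ge\theta|B'|k_i/4.$$
This is equivalent to $1-\delta\ge1/(1+4\sigma/\theta)$. ∎

**Lemma 5.** *Let $0<\eta<1$, $\Delta\ge2$, $L=\lceil\log_2\Delta\rceil$ and $400\sigma L\le\eta^2$. Suppose a $(\sigma,\Delta)$-sparse system has the following properties.*

*(a) Each ordinary sample can be assigned to one of its columns so that each column of index $i$ receives at most $(1-\eta)k_i$ samples.*

*(b) Exceptional samples form at most a fraction $\eta/2$ of the support of any nonzero vector orthogonal to $Y'$.*

*Then $Y_k=\mathbb R^\Omega$.*

*Proof.* Put $K(C)=\sum_ik_iN_i(C)$. If $C$ is the support of a stress at any level, then (a) and (b) give $(1-\eta/2)|C|\le(1-\eta)K(C)$. Therefore
$$|C|\le(1-\eta/2)K(C).\tag{6}$$

Suppose there is a nonzero stress at level $k$. Its support is $(1/\Delta)$-stressed. Put $\phi=\eta/(8L)$, so that $\sigma/\phi\le\eta/50$ and $\phi k_i\ge1$. We perform $L$ rounds, each lowering every $l_i$ by $\lceil\phi k_i\rceil\le2\phi k_i$. Throughout, $l_i\ge(1-\eta/4)k_i$.

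Suppose $C$ is $\theta$-stressed before a round, and let $l'$ be the new level. Lemmas 2 and 4, together with (6), give
$$\dim\Sigma_{l'}(C)\ge\theta'K(C)\ge\theta'|C|,\qquad\text{where }\theta'=\frac{\phi}{1+4\sigma/\theta}.$$
Choose a minimal nonempty $C'\subseteq C$ with $\dim\Sigma_{l'}(C')\ge\theta'|C'|$. For $Z\subseteq C'$, minimality implies
$$\dim\Sigma_{l'}(C')|_Z=\dim\Sigma_{l'}(C')-\dim\Sigma_{l'}(C'\setminus Z)\ge\theta'|Z|.$$
So $C'$ is $\theta'$-stressed, and we continue with it.

Each round satisfies $1/\theta'\le1/\phi+1/(2\theta)$. After $L$ rounds we therefore have a $\theta$-stressed set $C$ with
$$1/\theta\le2/\phi+2^{-L}\Delta\le3/\phi.$$
In particular $4\sigma/\theta\le\eta/4$. Lemma 2 with $l'=0$ and Lemma 4 now give
$$|C|\ge\dim Y_l|_C\ge(1-\eta/4)^2K(C).$$
This contradicts (6). ∎

### C. Algebraic Independence

**Definition 2.** A sample is *repeated* if another sample agrees with it in two modes whose indices differ by at most $2$. A pattern is *$(\Delta,\mu)$-separated* if no two samples agree in three consecutive modes, and every slice contains at most $\Delta$ samples, at most $\mu$ of them repeated.

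Call two slices adjacent if they share a sample. The *end codegree* of a pattern is the least $\Lambda$ such that any two slices of mode $1$ have at most $\Lambda$ common neighbors in mode $2$, and any two slices of mode $d$ have at most $\Lambda$ common neighbors in mode $d-1$.

The next theorem is our main deterministic result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ be $(\Delta,\mu)$-separated with $\Delta\ge2$, let $r=\min_{1\le i<d}r_i$, and let $0<\eta\le1/4$. Either put $I=\{2,\dots,d-1\}$ and $\Lambda=0$, or put $I=\{1,\dots,d\}$ and let $\Lambda$ be the end codegree. Assume*
$$\Big(\frac{\Delta}{r^2}+\mu+\Lambda+\log\Delta\Big)\log\Delta\le c\,\eta^2r.\tag{7}$$

*(i) The sampled entries are algebraically independent if*
$$|\Omega'|\le(1-\eta)\sum_{i\in I}w_im_i(\Omega')\qquad\text{for all }\Omega'\subseteq\Omega.\tag{8}$$

*(ii) Whether or not (8) holds, the quantity*
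$$H(\Omega)=\min_{\Omega'\subseteq\Omega}\Big(|\Omega\setminus\Omega'|+\sum_{i\in I}w_im_i(\Omega')\Big)$$
*satisfies*
$$(1-2\eta)H(\Omega)\le\operatorname{rk}(\Omega)\le H(\Omega)+\sum_{i\notin I}n_iw_i.$$

*Proof.* (i) By (8) and Hall's theorem, we can assign each sample to a slice containing it, in a mode $i\in I$, with at most $\lceil(1-\eta)w_i\rceil$ samples per slice. We build a constraint system whose exceptional samples are the repeated ones. Put $g=\lceil4\mu/\eta\rceil$. By (7), $g+1\le\eta r/100$ when $c$ is small.

*The system.* For $2\le i\le d-1$, put $k_i=r_{i-1}-g-1$ and $t_i=r_i-g$. Given a coloring $\tau_i:[n_{i+1}]\to[t_i]$, label rows and columns by
$$a_i(x)=x_{i-1},\qquad b_i(x)=(x_i,\tau_i(x_{i+1})).$$
If the end modes belong to $I$, put $(a_1,b_1,k_1)=(x_2,x_1,r_1-1)$ and $(a_d,b_d,k_d)=(x_{d-1},x_d,r_{d-1}-1)$. A sample assigned to a slice of mode $i$ is assigned to its column of index $i$. Let $Y'$ consist of the functions that, on each slice of mode $2$, are polynomials of degree at most $g$ in each of $x_1$ and $x_3$.

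For interior $i$, let $P_{i-1}$ be spanned by the polynomials of degree at most $g$ and the functions $p_{is}$. Let $Q_i$ be spanned by those polynomials and the functions of $\tau_i$. Let $Q_1$ and $P_{d-1}$ be spanned by the constants and, when present, the $p_{1s}$ and $p_{ds}$ respectively. These spaces satisfy the dimension bounds of Lemma 1, and $Y_k\subseteq V|_\Omega$. It therefore suffices to verify the hypotheses of Lemma 5 with $\eta/2$ in place of $\eta$.

*Exceptional samples.* Conditions (S1), (S2) and (S4) follow from separation and (7). Within a slice of mode $2$, the pairs $(x_1,x_3)$ are distinct. Our polynomials interpolate arbitrary values at any $g+1$ distinct points. So a vector orthogonal to $Y'$ has either no support points or more than $g$ support points in each such slice. At most a fraction $\eta/4$ of its support is therefore exceptional.

*The colorings.* It remains to obtain (S3) and the load bound $(1-\eta/2)k_i$. For end modes the load bound is immediate, and at most $\Lambda$ rows meet two given columns. Fix an interior $i$ and choose the values of $\tau_i$ independently and uniformly. There are two kinds of bad events.

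The first is indexed by an ordinary sample $x$ assigned in mode $i$. It occurs when the column of $x$ receives more than $(1-\eta/2)k_i$ ordinary samples. Ordinary samples in a slice of mode $i$ have distinct coordinates in mode $i+1$. Hence the load is $1$ plus a binomial variable of mean at most $(1-3\eta/4)k_i$. By Chernoff's bound and (7), the event has probability at most $e^{-\eta^2k_i/75}\le\Delta^{-10}$.

The second is indexed by two ordinary samples $x,y$ in one row. Put $z=6\Delta/t_i^2+12\log_2\Delta$. The event occurs when more than $3z+4$ rows contain an ordinary sample from each of the columns of $x$ and $y$.

To bound its probability, consider the at most $\Delta$ rows containing ordinary samples $x',y'$ with $x'_i=x_i$ and $y'_i=y_i$. The pairs $(x'_{i+1},y'_{i+1})$ form a loopless multigraph of maximum degree at most two. Discard the at most four pairs containing $x_{i+1}$ or $y_{i+1}$, and split the rest into three matchings. Condition on the colors of $x_{i+1}$ and $y_{i+1}$. Each matching then contributes a binomial count of mean at most $\Delta/t_i^2$. The event thus has probability at most $3\cdot2^{-z}\le\Delta^{-10}$.

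Each event depends only on the colors of the neighbors of at most two slices of mode $i$, so on at most $2\Delta$ colors. Each colored index is adjacent to at most $\Delta$ such slices, and each slice is involved in at most $2\Delta^2$ events. The dependency degree is therefore at most $4\Delta^4$. The Lovász local lemma [20] gives a coloring with no bad event.

Exceptional samples account for at most $2\mu$ further rows meeting two given columns. Thus (S3) holds with
$$\sigma=O\big((\Delta/r^2+\mu+\Lambda+\log\Delta)/r\big).$$
By (7), Lemma 5 applies when $c$ is small enough.

(ii) The upper bound follows by counting the variables involved in $\Omega'$. For the lower bound, give the slices of mode $i\in I$ capacity $\lfloor(1-\eta)w_i\rfloor\ge(1-2\eta)w_i$. The deficiency form of Hall's theorem provides an assignable subset of size at least $(1-2\eta)H(\Omega)$. This subset satisfies (8) and inherits the other hypotheses, so it is independent by (i). ∎

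**Remark 1.** The number $H(\Omega)$ is the value of a maximum flow from samples to slices. Suppose all sides are equal and $I=\{2,\dots,d-1\}$. Lemma 1 gives $D\ge n_iw_i$ for every $i$, so $\sum_{i\notin I}n_iw_i\le2D/r$. Hence
$$\dim\{\text{completions}\}=D-H(\Omega)+O(\eta D).$$
This dimension is also the least number of additional entries needed for finite completability. If $\Delta=O(r^2\log r)$ and $\mu=O(\log r)$, one may take $\eta=O(r^{-1/2}\log r)$, independently of the side length.

**Remark 2.** Separation does not make counting exact. A pattern contained in two boxes that meet no common slice is never finitely completable, however many samples it has. Indeed, one can multiply $A_1$ by $\lambda$ and $A_2$ by $\lambda^{-1}$ on the indices of one box.

## IV. Probabilistic Conditions for Finite Completability

In this section $d\ge3$ is fixed and all sides equal $n\to\infty$. The ranks may depend on $n$ in any way subject to
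$$R:=\max_ir_i=o(n/\log n).\tag{9}$$
Let $\Omega_m$ be the set of positions obtained in $m$ independent uniform draws. Numbers of draws are counted with multiplicity. We write $\bar m=m/n$, and "whp" means with probability tending to one.

Put $w=\max_iw_i$ and $\varphi(s)=1-s+s\log s$. The function $\varphi$ decreases from $1$ to $0$ on $[0,1]$. Define $\xi>w$ and $m^*$ by
$$\xi\,\varphi(w/\xi)=\log n,\qquad m^*=\max\{D,\ n\xi\}.\tag{10}$$
Then $D\sim n\sum_iw_i$ and $\max\{w,\log n\}\le\xi=O(w+\log n)$. In particular $m^*=\Theta(D+n\log n)$.

### A. Number of Samples per Slice

**Lemma 6.** *Fix $0<\epsilon<1$.*

*(a) If $m\le(1-\epsilon)n\xi$, then whp every mode has a slice with fewer than $w$ draws.*

*(b) There is $\gamma>0$ such that, if $m\ge(1+\epsilon)n\xi$, then whp every slice has at least $w+\gamma\bar m$ draws.*

*Proof.* (a) The case $\bar m<w$ is immediate. Otherwise $w\le\bar m\le(1-\epsilon)\xi$. This implies $\xi=O(\log n)$ and $\bar m\varphi(w/\bar m)\le(1-\epsilon)\log n$. By Stirling's formula, a given slice has exactly $w-1$ draws with probability
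$$(1+o(1))\frac{e^{-\bar m}\bar m^{w-1}}{(w-1)!}\ge n^{-1+\epsilon-o(1)}.$$
Multinomial counts are negatively associated. So all $n$ slices of a mode have at least $w$ draws with probability at most $\exp(-n^{\epsilon-o(1)})$.

(b) Choose $\gamma>0$ with $1/(1+\epsilon)+\gamma<1$ such that
$$(1+\epsilon)\,\varphi\Big(\frac{s}{1+\epsilon}+\gamma\Big)\ge(1+\epsilon/2)\,\varphi(s)\qquad(0\le s\le1).$$
This is possible by compactness, since the inequality is strict at $\gamma=0$. By Chernoff's bound, a given slice has too few draws with probability at most
$$\exp\big(-\bar m\,\varphi(w/\bar m+\gamma)\big)\le n^{-1-\epsilon/2}.$$
A union bound over the $dn$ slices finishes the proof. ∎

### B. TT Approach

We first obtain almost full rank from Lemma 5, and then remove the remaining deficiency.

**Lemma 7.** *If $m\ge D$, then whp $\operatorname{rk}(\Omega_m)\ge D-o(m^*)$.*

*Proof.* We may assume $w\ge\sqrt{\log n}$, since otherwise $D=o(m^*)$. Fix a small $\eta>0$ and let $I=\{i:w_i\ge\eta w\}$. Use only the first $m_0=\lfloor(1-2\eta)n\sum_{i\in I}w_i\rfloor$ draws.

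For $i\in I$, put $k_i=\max\{r_{i-1},r_i\}-1$ and $t_i=\min\{r_{i-1},r_i\}$. Then $k_i\ge\sqrt{\eta w}-1\to\infty$. Label rows by the coordinate next to $x_i$ on the side of the larger rank. Label columns by $x_i$ and the class of its other neighboring coordinate, in a fixed partition into $t_i$ nearly equal classes. For an end mode, $t_i=1$ and the class is omitted. Each row–column intersection receives $O(k_i/n)$ draws in expectation.

For a suitable constant $C$, the probability that at least $\lambda$ rows meet two given columns is at most
$$\binom n\lambda\,O(k_i/n)^{2\lambda}\le\Big(\frac{Ck_i^2}{n\lambda}\Big)^\lambda.$$
Take $\lambda=\lceil2Ck_i^2/n+\sqrt{k_i}\,\rceil$. The bound is at most $(Cn^{-1/2})^\lambda$ if $k_i\le n^{1/4}$, and at most $2^{-n^{1/8}}$ otherwise. Both decay faster than any power of $n$. Thus whp (S3) holds with $\sigma=O(R/n+w^{-1/4})$.

Assign each draw independently to its column of index $i\in I$, with probability proportional to $w_i$. The expected load of a column of index $i$ is $(1-2\eta+o(1))k_i$. Delete a draw if any of the following holds:

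- for some $i$, it shares both its row and its column with another draw;
- one of its rows has more than $\Delta=2dw$ draws;
- its assigned column, of index $i$, has load above $(1-\eta)k_i$.

The first event has probability $O(R/n)$. The other two have probability $o(1)$ by Chebyshev's inequality. So whp $(1-o(1))m_0$ distinct samples remain.

By (9), $\sigma\log\Delta\to0$. Lemma 5 therefore applies to the remaining samples, with $Y'=0$ and no exceptional samples. In Lemma 1, for each $i\in I$, use the constants and the $p_{is}$ on the side of the larger rank, and the functions of the class on the other side. This gives
$$\operatorname{rk}(\Omega_m)\ge(1-o(1))m_0\ge(1-O(\eta))D.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 8.** *Let $n$ be large, and let $S$ be a box with all sides at least $n/2$. If $F\subseteq S$ contains at least a fraction $0.9$ of each slice of $S$, then $S\subseteq\operatorname{cl}(F)$.*

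*Proof.* Partition each side of $S$ independently and uniformly into $R$ nearly equal classes. Call a product of classes a cell.

Fix a slice, and restrict the other coordinates to specified classes one at a time. Each step averages at least $\lfloor n/(2R)\rfloor$ numbers in $[0,1]$, sampled without replacement. By Hoeffding's inequality, it lowers the density of $F$ by more than $0.3/d$ with probability at most $e^{-c_dn/R}$, where $c_d>0$ depends only on $d$. By (9) and a union bound, there are partitions for which $F$ has density above $1/2$ in every slice of every cell.

Apply Lemma 1 to $S$, taking $P_i$ and $Q_i$ of dimension $r_i$ and constant on classes. On each cell, a function $f\in V$ has the form $\sum_ig_i(x_i)$. Suppose $f$ vanishes on $F$. Any two slices of mode $i$ of the cell contain points of $F$ that differ only in coordinate $i$. So each $g_i$ is constant on the cell, and $f=0$ there.

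Restriction to $F$ is thus injective on $V$, and $\operatorname{rk}(F)\ge\dim V=\operatorname{rk}(S)$. ∎

**Lemma 9.** *For each $0<\gamma<1$ there is $\delta>0$ such that, for $m\ge n\log n$, the following implication holds whp, simultaneously for $E'=E$ and for all complements $E'$ of one slice. If every slice has at least $w+\gamma\bar m$ draws and*
$$|E'\cap\operatorname{cl}(\Omega_m\cap E')|\ge(1-\delta)n^d,\tag{11}$$
*then $E'\subseteq\operatorname{cl}(\Omega_m\cap E')$.*

*Proof.* Whp the draws have three properties.

(P1) Every slice has at most $6\bar m$ draws. This follows from Chernoff's bound.

(P2) In a slice of mode $i$, the vectors $\kappa_i(x)$ of any $w+\gamma\bar m/2$ or more draws span $\mathbb R^{w_i}$. In a failing set, at least $\gamma\bar m/2$ vectors lie in the proper subspace spanned by their predecessors. Condition on the number of draws in the slice, as in (P1), and choose the set and these vectors. By Fact 3, the failure probability is at most $4^{6\bar m}(2R/n)^{\gamma\bar m/2}=o(1/n)$.

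(P3) For every set of $1\le z\le\gamma n/(8ed)$ slices, fewer than $\gamma\bar mz/(4d)$ draws lie in two or more of them. A draw does so with probability at most $(z/n)^2$. Put $y=4edz/(\gamma n)\le1/2$. A given set fails with probability at most $y^{\gamma\bar mz/(4d)}$. There are at most $(edn/z)^z=(C/y)^z$ sets, where $C$ is constant. The total is at most $\sum_{z\ge1}(C2^{1-\gamma\bar m/(4d)})^z=o(1)$.

Now let $F=E'\cap\operatorname{cl}(\Omega_m\cap E')$ satisfy (11). Discard the slices of $E$ in which $F$ has density below $0.95$. There are at most $20\delta n$ in each mode. For small $\delta$, Lemma 8 shows that the remaining box lies in $F$.

Extend it to a maximal box $S\subseteq F$, and let $Z$ be the set of slices disjoint from $S$. For small $\delta$, (P3) applies to $Z$. Suppose $S\ne E'$. Then at least half of the members of $Z$ differ from the deleted slice. By (P3), one of these members, say $\{x_i=a\}$, has fewer than $\gamma\bar m/2$ draws lying in another member of $Z$. Its remaining draws have all their other coordinates in the sides of $S$, and they lie in $E'$. By (P2), their vectors $\kappa_i(x)$ span $\mathbb R^{w_i}$.

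Take a variation with $\dot{\mathcal U}=0$ on $\Omega_m\cap E'$, and hence on $S$. By Fact 2 applied to $S$, we may subtract a gauge variation so that $\dot A$ vanishes at all indices of $S$. The draws just found then force $\dot A_i(a)=0$. Thus the box obtained by adding the index $a$ also lies in $F$, contradicting maximality. ∎

**Theorem 2.** *Assume (9), and fix $0<\epsilon<1$.*

*(i) If $m\le(1-\epsilon)m^*$, then whp there are infinitely many completions.*

*(ii) If $m\ge(1+\epsilon)m^*$, then whp $\Omega_m$ is finitely completable, and remains so when any one slice is deleted from both the tensor and the pattern.*

*Proof.* (i) If $m<D$, use Fact 1. Otherwise $m^*=n\xi$, and Lemma 6(a) whp gives a slice $\{x_i=a\}$ with fewer than $w_i$ samples. Choose $\dot A_i(a)\ne0$ orthogonal to their vectors $\kappa_i(x)$. The resulting variation vanishes on $\Omega_m$, and it is nonzero by Fact 3. Hence $\operatorname{rk}(\Omega_m)<D$.

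(ii) By monotonicity we may take $m=\lceil(1+\epsilon)m^*\rceil$. Choose $\gamma$ from Lemma 6(b) and $\delta$ from Lemma 9. After $m_1=\lceil m^*\rceil$ draws, Lemma 7 and (P1) give, whp for all $E'$,
$$\operatorname{rk}(E')-\operatorname{rk}(\Omega_{m_1}\cap E')=o(m^*).$$
As long as (11) fails for the current pattern, the next draw raises its rank within $E'$ with probability at least $\delta-1/n$. There are $(\epsilon-o(1))m^*$ further draws, and only $o(m^*)$ increases are possible. By Chernoff's bound, (11) fails at the end with probability exponentially small in $m^*$. Take a union bound over the $dn+1$ choices of $E'$ and apply Lemma 9. ∎

In a range of ranks, Theorem 1 lets us remove the factor $1+\epsilon$. The symmetry step below resembles the invertibility-via-distance argument for random matrices [21].

**Theorem 3.** *Fix $d\ge4$ and $K\ge1$. Suppose $r\le r_i\le Kr$ for $1\le i<d$, where $\log n=o(r^2)$ and $r\le n^{1/5}$. Then whp $\Omega_D$ is finitely completable. No pattern with fewer than $D$ samples is.*

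*Proof.* The last statement is Fact 1. Put $I=\{2,\dots,d-1\}$, $\widehat w=\sum_{i\in I}w_i$ and $\nu=K^{-2}$. Then $D\sim n\widehat w$ and $\widehat w\ge(1+\nu)w$. Consider $m=D+1$ draws. Whp every slice has $(1+o(1))\widehat w$ draws.

*Separation.* Whp no two draws agree in three modes, since $m^2/n^3=O(n^{-1/5})$. Join two draws if they agree in two modes. Whp this graph has maximum degree at most two, since $m^4/n^6=o(1)$. Whp no slice contains an endpoint of each of six disjoint edges, since $n(m^2/n^3)^6=o(1)$.

For a given slice, a maximal family of such disjoint edges covers at most ten draws. Every repeated sample in the slice is one of these draws or a neighbor of one. Thus $\Omega_m$ is $(2\widehat w,30)$-separated, and (7) holds for every fixed $\eta$.

*Dependent sets are large.* Fix a small $\eta>0$. For nonempty sets $S_i\subseteq[n]$, $i\in I$, put
$$\alpha=\frac{1}{n\widehat w}\sum_{i\in I}w_i|S_i|.$$
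The weighted arithmetic–geometric mean inequality gives $\prod_{i\in I}(|S_i|/n)\le\alpha^{1+\nu}$.

Suppose $\alpha^\nu\le1-3\eta$. Put $s=(1-\eta)n\widehat w\alpha$ and $y=\alpha^\nu/(1-2\eta)\le1-\eta$. The number of draws with $x_i\in S_i$ for all $i\in I$ has mean at most $ys$. By Chernoff's bound, it exceeds $s$ with probability at most
$$(ye^{1-y})^s\le\exp\big(-c'n\widehat w\,\alpha\log(e/\alpha)\big),$$
where $c'>0$ depends only on $\eta$ and $K$. There are at most $(edn/z)^z$ choices with $\sum_i|S_i|=z$, and each has $\alpha=\Theta(z/n)$. Since $\widehat w\to\infty$, whp no such choice contains more than $s$ draws.

By Theorem 1(i), every dependent subset of $\Omega_m$ contains a set violating (8). The coordinate projections of this set must have $\alpha^\nu>1-3\eta$. Its size therefore exceeds $(1-\eta)(1-3\eta)^{1/\nu}n\widehat w$. Since $\eta$ is arbitrary, whp every dependent subset has size $(1-o(1))D$.

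*Symmetry.* Any $D+1$ samples contain a minimal dependent set, and each member of that set lies in the closure of the others. So whp a fraction $1-o(1)$ of the draws lie in the closure of the other draws. Exchangeability shows that the last draw lies in $\operatorname{cl}(\Omega_D)$ with probability $1-o(1)$. That is,
$$\mathbb E\,|\operatorname{cl}(\Omega_D)|=(1-o(1))n^d.$$
By Markov's inequality, (11) holds whp for $\Omega_D$ and $E'=E$. Also, whp every slice has at least $w+(\nu/4)D/n$ of the first $D$ draws. Lemma 9 completes the proof. ∎

## V. Deterministic and Probabilistic Conditions for Unique Completability

If $\chi$ is a rank-one tensor equal to $1$ on $\Omega$, then the entrywise product $\chi\,\mathcal U$ is a completion. Under a redundancy condition, there are no other completions.

**Theorem 4.** *Let $r_i<\min\{n_i,n_{i+1}\}$ for $1\le i<d$. Suppose that deleting any one slice from the tensor and from $\Omega$ leaves a finitely completable pattern. Then the completions of $\mathcal U$ are exactly the tensors $\chi\,\mathcal U$, where $\chi$ has rank one and $\chi|_\Omega=1$. In particular, $\Omega$ is uniquely completable if and only if it is uniquely completable for TT rank $(1,\dots,1)$.*

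*Proof.* Every position avoids some slice, so $\Omega$ itself is finitely completable. Let $\mathcal V$ be a completion. Its sampled entries have transcendence degree $D=\dim X$. Hence $\mathcal V$ satisfies no rational polynomial equations other than those of $X$. In particular, each $\mathcal V(x)$ is nonzero and algebraic over $\mathbb Q(\mathcal U|_\Omega)$.

The partial derivatives with respect to the entries of $A$ extend uniquely to the algebraic closure of $\mathbb Q(A)$. Fix $x$. We establish three properties of the gradient $\nabla\mathcal V(x)$.

First, apply the preceding argument after deleting a slice that does not contain $x$. It shows that $\mathcal V(x)$ is algebraic over the samples outside that slice. These samples do not involve the matrix of that slice. So $\nabla\mathcal V(x)$ is supported on the chain $(A_1(x_1),\dots,A_d(x_d))$.

Second, gauge variations annihilate all samples, and hence annihilate $\mathcal V(x)$.

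Third, let $\mathcal E$ be the derivation that scales $A_1$, so that $\mathcal E\mathcal U=\mathcal U$. Choose a rational polynomial relation $f(\mathcal V|_\Omega,\mathcal V(x))=0$ whose derivative in the last variable is nonzero at this point. Since $X$ is a cone, we may take $f$ homogeneous. Applying $\mathcal E$ and subtracting Euler's identity gives $\mathcal E\mathcal V(x)=\mathcal V(x)$.

Chains of linear maps with prescribed dimensions fall into finitely many classes under changes of basis [22]. A generic chain therefore has an open orbit. The two end spaces are one-dimensional, and a common scalar on all spaces acts trivially. So the gauge variations of our chain have codimension at most one.

Both $\nabla\mathcal V(x)$ and the nonzero covector $\nabla\mathcal U(x)$ annihilate these variations, so they are proportional. Evaluating on $\mathcal E$ gives
$$\nabla\mathcal V(x)=\frac{\mathcal V(x)}{\mathcal U(x)}\,\nabla\mathcal U(x).$$
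Thus $\chi(x)=\mathcal V(x)/\mathcal U(x)$ has zero gradient, and is a nonzero algebraic number. The equations expressing $\chi\,\mathcal U\in X$ have algebraic coefficients and hold at algebraically independent parameters. They therefore hold identically, so $\chi X\subseteq X$.

It remains to show that $\chi$ has rank one. In the $i$-th unfolding, choose $r_i+1$ rows with distinct coordinates $x_i$, and $r_i+1$ columns with distinct coordinates $x_{i+1}$. Any tensor $x\mapsto M(x_i,x_{i+1})$ with $\operatorname{rank}M\le r_i$ belongs to $X$. Choose $M$ so that the selected submatrix is block diagonal, with a $2\times2$ all-ones block and an identity block. Its determinant must remain zero after entrywise multiplication by $\chi$. Hence the corresponding $2\times2$ minor of $\chi$ vanishes.

This covers all $2\times2$ minors whose rows differ in $x_i$ and whose columns differ in $x_{i+1}$. Since $\chi$ has no zero entries, the other minors vanish by comparison with a third row or column. All unfoldings of $\chi$ thus have rank one, so $\chi$ has rank one.

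Finally, the completions of a generic rank-one tensor are obtained by multiplying it by the same tensors $\chi$. This proves the last assertion. ∎

**Theorem 5.** *In the setting of Section IV, fix $\epsilon>0$. If $m\ge(1+\epsilon)m^*$, then whp $\mathcal U$ is the only completion, even over $\mathbb C$.*

*Proof.* By Theorem 2(ii), the hypothesis of Theorem 4 holds whp. The rank-one case of [9, Theorem 1.1] states that, for fixed $d\ge3$, a generic complex rank-one tensor is whp determined by $(1+o(1))n\log n$ uniformly random entries. Since $m\ge(1+\epsilon)n\log n$, whp $\Omega_m$ contains that many distinct positions. Theorem 4 now gives uniqueness. ∎

**Remark 3.** By Theorem 2(i), $m^*$ is the sharp threshold for uniqueness as well. If $w=o(\log n)$, then $m^*\sim n\log n$. If $w/\log n\to\infty$, then $m^*\sim D$.

## VI. Numerical Comparisons

We evaluate the formulas on an example from [8], with $d=7$, $n=1000$ and rank vector $(r,2r,3r,3r,2r,r)$. The bounds stated in [8, Theorems 3 and 5] are evaluated at failure probability $10^{-3}$. Their hypotheses require $r\le6$ here.

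| $r$ | Finite, [8] | Unique, [8] | $m^*$ |
|---|---|---|---|
| 1 | $5.5\times10^8$ | $1.15\times10^9$ | $26{,}972$ |
| 3 | $5.7\times10^8$ | $1.17\times10^9$ | $230{,}748$ |
| 6 | $5.8\times10^8$ | $1.18\times10^9$ | $910{,}992$ |

In each row $m^*=D$. Our probabilistic theorems are asymptotic, so the last column indicates the scale of the threshold and is not a guarantee at $n=1000$.

## VII. Conclusions

For separated patterns and large TT ranks, counting variables determines the number of algebraically independent samples up to a vanishing error. When finite completability survives the deletion of any slice, uniqueness is exactly a rank-one question. For random patterns, finite and unique completability share the sharp threshold (10), and in the range of Theorem 3 finite completability needs no sample beyond the dimension of the manifold. We have not obtained an exact combinatorial test of finite completability for arbitrary patterns, and the results do not supply an efficient completion algorithm.
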